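# Tie-Breaking and Convergence Time in Median Dynamics With Heuristic Rational Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network minimize the sum of absolute disagreements by moving to a median of their neighbors' opinions, while stubborn agents stay at 0 or 1. When the medians form an interval, a rational agent takes its midpoint and a heuristic rational agent takes a random point with that mean. We ask what this randomness contributes. On every network the midpoint rule converges to a configuration that no sequence of best responses can improve. Under cyclic activation, the cost that can still be recovered decays at a polynomial rate. We then consider random activation on trap-free networks, where the optimum is the only unimprovable configuration. There the midpoint rule and the uniform choice in the interval both converge in polynomial time. A coin flip between the endpoints can need time exponential in the number of agents $N$. Any other fixed rule that stays away from an endpoint, including arbitrarily small jitter around the midpoint, can need time exponential in $\sqrt N$. In particular, choosing uniformly from a centered subinterval is efficient if and only if that subinterval is a single point or the whole interval.**

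***Index Terms*—Best response, convergence time, distributed optimization, median dynamics, social networks.**

## I. Introduction

An agent that pays the absolute difference between its opinion and each neighbor's opinion does best by adopting a median. With an even number of neighbors, every point between the two middle opinions is a median. The agent is indifferent among these points, but its choice determines what its neighbors can do next.

Eksin and Ribeiro [1] consider two ways of choosing. Their rational agent takes the midpoint. Their heuristic rational agent flips a fair coin between the endpoints, which agrees with the rational action on average. The cost is not strongly convex, so their theorems cover neither rule. In a simulation the coin flip ends at a lower cost [1, Fig. 7], and they attribute this to randomness breaking the cycles of deterministic coordinate descent. This raises the question studied here: does randomizing among equally good actions help a network make progress, and does the distribution matter?

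Median dynamics have mostly been analyzed with rules that copy an existing opinion. Their level sets follow majority dynamics or, for the coin flip, zero-temperature Glauber dynamics [2], [3]. Convergence and equilibria of weighted-median models are studied in [4] through cohesive sets, as in the theory of contagion [5]. The midpoint rule creates new opinions, and its level sets do not evolve autonomously.

The closest quantitative results concern the cost $\sum|x_i-x_j|^p$ with $p>1$. Without stubborn agents, Amir, Nazarov, and Peres [6] show that consensus takes $N^{\max(2p/(p-1),3)}$ activations in the worst case, up to logarithms. Stubborn agents and particular graph families are treated in [7], [8]. This exponent diverges as $p\downarrow1$. The case $p=1$ is set aside in [6], because best responses are not unique and the dynamics can stop away from the optimum.

This paper treats $p=1$. After describing the model (Section II), we show that the midpoint rule never cycles, and that it stops only where no tie-breaking could lower the cost (Theorem 1 in Section III). Hence the midpoint and the coin flip reach the optimal cost from every start on exactly the same networks. For cyclic activation we add a polynomial rate that holds on every network (Theorem 2).

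For random activation we compare speeds on trap-free networks, where the optimum is the only configuration that best responses cannot improve (Section IV). The midpoint rule needs $N^3$ activations up to logarithms, which is sharp (Theorem 3). The uniform rule is also polynomial (Theorem 4). The coin flip can be exponentially slow, and arbitrarily small jitter around the midpoint can cost time $e^{c\sqrt N}$ (Theorem 5 in Section V). We close with the cases that remain open (Section VI).

## II. Tie-Breaking by Heuristic Rational Agents

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ agents. Agent $i$ has neighborhood $n(i)$ of size $N_i$ and opinion $x_i\in[0,1]$. Two possibly empty sets $Z_0$ and $Z_1$ of stubborn agents hold opinions 0 and 1. The other agents are compliant. The global cost is

$$f(x):=\sum_{\{i,j\}\in E}|x_i-x_j|, \tag{1}$$

and $p^*$ denotes its minimum. Up to rescaling, this is the $L_1$ model of [1].

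The best responses of agent $i$ form the interval $[a_i(x),b_i(x)]$, where

$$a_i(x)=\max_{B\subseteq n(i),\,|B|>N_i/2}\ \min_{j\in B}x_j,\qquad b_i(x)=\max_{B\subseteq n(i),\,|B|\ge N_i/2}\ \min_{j\in B}x_j. \tag{2}$$

Both endpoints are opinions of neighbors, and no neighbor's opinion lies strictly between them. Outside this interval, $f$ has slope at least 1 in absolute value as a function of $x_i$. The endpoints and the midpoint $m_i:=(a_i+b_i)/2$ are 1-Lipschitz in $\|\cdot\|_\infty$.

*Definition 1:* A *tie-breaking rule* is a probability law $\nu$ on $[0,1]$. When activated, compliant agent $i$ draws an independent $\theta\sim\nu$ and sets

$$x_i\leftarrow(1-\theta)\,a_i(x)+\theta\, b_i(x). \tag{3}$$

The rule is *heuristic rational* if $\mathbb E\theta=1/2$.

The *midpoint rule* has $\theta=1/2$, the *coin flip* has $\theta$ uniform on $\{0,1\}$, and the *uniform rule* has $\theta$ uniform on $[0,1]$. The reflection $x\mapsto1-x$ exchanges $Z_0$ with $Z_1$ and $\theta$ with $1-\theta$.

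Best responses cannot always reach $p^*$. We therefore measure a configuration against what they could still achieve.

*Definition 2:* The *recoverable cost* $R(x)$ is the supremum of $f(x)-f(y)$ over all $y$ reachable from $x$ by finitely many best responses, with any order and any tie-breaking. A configuration is *terminal* if $R(x)=0$. A network is *trap-free* if it has exactly one terminal configuration $x^*$.

Every minimizer is terminal, so in a trap-free network $x^*$ is the unique minimizer.

Each result specifies one of the following activation models.

**(A1) Fair activation.** Agents act one at a time, and each compliant agent acts infinitely often. Time splits into consecutive *rounds*, each ending as soon as every compliant agent has acted in it.

**(A2) Cyclic activation.** The compliant agents act repeatedly in a fixed order.

**(A3) Random activation.** The compliant agents have independent Poisson clocks of rate 1.

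Model (A3) is the one simulated in [1]. It satisfies (A1) almost surely, with expected round length at most $1+\ln N$.

## III. Terminal Configurations

Let $\operatorname{cut}(S)$ be the number of edges leaving $S\subseteq V$, and let $S_t:=\{i:x_i>t\}$ for $t\in[0,1)$. Then

$$f(x)=\int_0^1\operatorname{cut}(S_t)\,dt. \tag{4}$$

A *move* lets a compliant agent enter or exit a set when at least half of its neighbors are on the other side. The move is *strict* if more than half are. Strict moves lower the cut, and other moves preserve it. By (2), a best response changes each level set by at most one move. Call $S$ *stable* if no sequence of moves lowers its cut.

*Lemma 1:* (i) An unstable set admits a sequence of moves that ends in a strict move and consists only of entries or only of exits.

(ii) $R(x)$ is at most $|E|$ times the measure of $\{t:S_t\text{ is unstable}\}$. If some $S_t$ is unstable, then $f$ can be lowered by best responses that use only endpoints. In particular, $x$ is terminal if and only if all its level sets are stable.

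*Proof:* Suppose $S$ admits no sequence as in (i). Let $S^+$ result from a maximal sequence of entries, none of which is then strict. No agent outside $S^+$ can enter a subset of $S^+$, so every set reachable from $S$ lies in $S^+$.

Given $S\subseteq U\subseteq S^+$, add the members of $U\setminus S$ in their order of entry. Each has at most half of its neighbors in the current set, so $\operatorname{cut}(U)\ge\operatorname{cut}(S)$. Thus $\operatorname{cut}(S\cup S')\ge\operatorname{cut}(S)$ for every reachable $S'$. The same argument with exits gives $\operatorname{cut}(S\cap S')\ge\operatorname{cut}(S)$. By submodularity,

$$\operatorname{cut}(S')\ge\operatorname{cut}(S\cup S')+\operatorname{cut}(S\cap S')-\operatorname{cut}(S)\ge\operatorname{cut}(S).$$

Hence $S$ is stable, which proves (i).

The bound in (ii) follows from (4). Suppose $S_t$ is unstable, and choose $t'>t$ so that the level sets are constant on $[t,t')$. Follow the sequence in (i), sending each entering agent to $b_i$, or each exiting agent to $a_i$. This performs the sequence at all levels in $[t,t')$ and raises the cut at no level. So $f$ decreases. ∎

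The next lemma shows that a possible improvement is always visible to some agent using the midpoint rule, even when many indifferent moves must precede it. The proof adapts the greedy paths used for the infinity Laplacian [6, Lemma 3.3] and the backtracking strategy of tug-of-war [9].

*Lemma 2:* If $|m_i(x)-x_i|\le\delta$ for all compliant $i$, then $R(x)\le|E|N^3\delta$.

*Proof:* Let $S_t$ be unstable and take a sequence from Lemma 1(i). We treat entries, since exits are symmetric. The *supporters* of an entering agent are its neighbors that belong to $S_t$ or entered before it.

Let $u_0$ be the last agent to enter, and let $u_{s+1}$ be a supporter of $u_s$ with least opinion in $x$. Stop at the first $u_r\in S_t$, so that $r<N$. Put $g_s:=x_{u_{s+1}}-x_{u_s}$.

The supporters of $u_0$ are a strict majority of its neighbors. Therefore $a_{u_0}\ge x_{u_1}$ and $g_0\le\delta$.

For $1\le s<r$, the supporters of $u_s$ are at least half of its neighbors, and $u_{s-1}$ is a further neighbor. By (2), $b_{u_s}\ge x_{u_{s+1}}$ and $a_{u_s}\ge\min(x_{u_{s+1}},x_{u_{s-1}})$. Thus

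$$2\delta\ge g_s+\min(g_s,-g_{s-1}). \tag{5}$$

Induction gives $g_s\le(2s+1)\delta$, so $x_{u_r}-x_{u_0}\le N^2\delta$.

Since $x_{u_0}\le t<x_{u_r}$, the level $t$ lies between two consecutive opinion values at distance at most $N^2\delta$. There are fewer than $N$ such intervals, and Lemma 1(ii) applies. ∎

To prove convergence we order configurations lexicographically by their gaps, as is done for bargaining dynamics in [10].

*Theorem 1:* Under (A1), on every network and from every start, the midpoint rule converges to a terminal configuration.

*Proof:* Let $\Omega$ be the compact set of limit points of the trajectory. The cost is nonincreasing along the trajectory, so it is constant on $\Omega$. Let $\Gamma(z)$ list the edge gaps $|z_i-z_j|$ in increasing order. Since $\Gamma$ is continuous, we can choose $z\in\Omega$ with $\Gamma(z)$ lexicographically largest.

Write $T_i$ for the update of agent $i$, and suppose $I:=\{i:T_iz\ne z\}$ is nonempty. Updates outside $I$ fix $z$ and are nonexpansive, so they do not increase the distance to $z$. Take times at which the trajectory tends to $z$, and follow each to the next activation in $I$. Some $i\in I$ is the activated agent infinitely often, so $T_iz\in\Omega$.

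Then $f(T_iz)=f(z)$, which forces $z_i\in[a_i(z),b_i(z)]$. The update strictly raises the smallest gap at $i$, from $\min(z_i-a_i,b_i-z_i)$ to $(b_i-a_i)/2$. Gaps on edges not incident to $i$ are unchanged. So $\Gamma(T_iz)$ is lexicographically larger than $\Gamma(z)$, a contradiction.

All updates therefore fix $z$. The distance to $z$ is nonincreasing and tends to zero along a subsequence, so the trajectory converges to $z$. Lemma 2 with $\delta=0$ shows that $z$ is terminal. ∎

*Corollary 1:* Under (A3), the following are equivalent: the midpoint rule has limit cost $p^*$ almost surely from every start; the coin flip does; every terminal configuration is optimal.

*Proof:* The coin flip only copies opinions, so it is a finite Markov chain. It almost surely enters a closed communicating class, on which $f$ is constant. By Lemma 1(ii), the states of that class are terminal. Together with Theorem 1, this shows that both rules end at the cost of a terminal configuration. Conversely, both keep their cost when started at a terminal configuration. ∎

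Under cyclic activation the convergence can be quantified. The $K^{-1/2}$ term below resembles the Baillon–Bruck estimate for averaged nonexpansive maps [11]. Our update is not averaged with the identity, so a different argument is needed.

*Theorem 2:* Under (A2), on every network and from every start, the configuration $x^K$ after $K\ge1$ rounds of the midpoint rule satisfies

$$R(x^K)\le2|E|N^3\left(\frac1{\sqrt K}+\frac{|E|}K\right). \tag{6}$$

*Proof:* Let $e=(i,k)$ denote the update of $i$ in round $k$. Put $X(e):=x_i^k$ and $D(e):=x_i^k-x_i^{k-1}$. Let $\ell(e)$ be half the length of the best-response interval, and let $\Delta(e)$ be the resulting decrease of $f$. The old opinion lies within $\Delta(e)$ of that interval, so

$$D(e)\le\ell(e)+\Delta(e). \tag{7}$$

For $k\ge2$, let $y$ and $y'$ be the configurations that $i$ observes in rounds $k$ and $k-1$. More than half of its neighbors have $y_j\ge a_i(y)$, and at least half have $y'_j\le a_i(y')$. Choose a neighbor $j$ with both properties, and let $e_a$ be its latest update before $e$. The order is cyclic, so $X(e_a)=y_j$ and $D(e_a)=y_j-y_j'$. If $j$ is stubborn, let $e_a$ be an absorbing state with $X=x_j$ and $D=\ell=\Delta=0$.

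Similarly, at least half of the neighbors have $y_j\ge b_i(y)$, and more than half have $y_j'\le b_i(y')$. This defines $e_b$. We obtain

$$D(e)\le\frac{D(e_a)+D(e_b)}2,\qquad X(e)^2+\ell(e)^2\le\frac{X(e_a)^2+X(e_b)^2}2. \tag{8}$$

Start at $e_0=(i,K+1)$ and take $K$ random steps, each going to $e_a$ or $e_b$ with probability $1/2$. A step goes back at most one round, so all $K$ steps are defined. Since $0\le X\le1$, (8) gives $\sum_{r<K}\mathbb E\,\ell(e_r)^2\le1$. No update is visited twice, so $\sum_{r<K}\Delta(e_r)\le|E|$. By (7), (8), and Cauchy–Schwarz,

$$K\,D(e_0)\le\sum_{r<K}\mathbb E\,D(e_r)\le\sqrt K+|E|.$$

Reflection gives the same bound for $-D(e_0)$. Hence $\|x^{K+1}-x^K\|_\infty\le\eta:=K^{-1/2}+|E|/K$.

The configuration that $i$ observes in round $K+1$ is within $\eta$ of $x^K$. It follows that $|m_i(x^K)-x_i^K|\le2\eta$, and Lemma 2 gives (6). ∎

*Remark 1:* Cycling cannot explain the simulation in [1]. Switching to the coin flip at a limit of the midpoint rule never lowers the cost. From a common start the two rules may still select different terminal costs, and our results do not rank those selections.

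## IV. Convergence in Trap-Free Networks

In a trap-free network there is no selection to make, so rules can be compared by speed alone. We first describe the structure of these networks.

Let $A$ be an ordered set of compliant agents. The *upper neighbors* of $v\in A$ are its neighbors that lie in $Z_1$ or come earlier in $A$. Its *lower neighbors* are its neighbors that come later in $A$. Call $A$ *supported* if at least half of the neighbors of each $v\in A$ are upper, and more than half whenever $v$ has no lower neighbor.

*Lemma 3:* (i) In a trap-free network, $x^*$ takes values in $\{0,1\}$, and the compliant agents with $x_v^*=1$ form a supported set in some order.

(ii) If the set of all compliant agents is supported, then the network is trap-free and $x^*=1$ on these agents.

*Proof:* Run a maximal sequence of entries from $Z_1$, ending at $T$. Moves preserve the family of sets $S$ with $Z_1\subseteq S\subseteq T$. Each such $S$ can be led to $T$ by adding its missing members in their order of entry, so $\operatorname{cut}(S)\ge\operatorname{cut}(T)$. Every member of the family with cut equal to $\operatorname{cut}(T)$ is therefore stable, and its indicator is terminal.

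In a trap-free network, $T$ must be the only such member, and $x^*$ is its indicator. Order $T\setminus Z_1$ by entry. If some $v$ had exactly half of its neighbors upper and none lower, $T\setminus\{v\}$ would be another such member. This proves (i).

For (ii), suppose a level set misses some compliant agents, and add them in order. Each addition is a move, and the last is strict because all upper and lower neighbors of that agent are then present. So a terminal configuration equals 1 on all compliant agents. A terminal configuration exists because $f$ has a minimizer. ∎

Let $A$ be supported, and let $\mu_v(x)$ be the least opinion among the upper neighbors of $v\in A$. By (2),

$$b_v\ge\mu_v,\qquad a_v\ge\begin{cases}\min(\mu_v,x_w)&\text{for each lower neighbor }w,\\ \mu_v&\text{if there is none.}\end{cases} \tag{9}$$

In particular, $\min_{v\in A}x_v$ never decreases under best responses. For the midpoint rule, (9) combines with a concave barrier of the kind used in [6, Sec. 2].

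*Theorem 3:* Under (A1), on every trap-free network and from every start, the midpoint rule satisfies

$$\|x-x^*\|_\infty\le2e^{-k/(2N^2)} \tag{10}$$

at all times after $k$ rounds.

*Proof:* Take the supported set $A$ of Lemma 3(i). Let $h(v)<N$ be the length of the longest chain of successive lower neighbors starting at $v$. Upper neighbors of $v$ in $A$ have height at least $h(v)+1$. If $h(v)\ge1$, some lower neighbor has height $h(v)-1$.

Put $\psi(h):=2N^2-h^2$, and suppose $1-x_v\le C\psi(h(v))$ on $A$. This holds initially with $C=N^{-2}$. By (9), an update at height $h$ gives

$$1-x_v\le C\,\frac{\psi(h+1)+\psi(h-1)}2=C(\psi(h)-1)\le C\Big(1-\frac1{2N^2}\Big)\psi(h).$$

The case $h=0$ is included because $\psi(-1)=\psi(1)$. So the bound persists, and each round multiplies $C$ by $1-1/(2N^2)$. Reflection handles the agents with $x_v^*=0$. ∎

Under (A3), accuracy $\epsilon$ is thus reached in expected time $O(N^2\ln N\ln(2/\epsilon))$, or $N^3$ activations up to logarithms. The exponent is sharp. A path with both ends in $Z_1$ is trap-free, and averaging on it needs order $N^3$ activations in any order [6, Thm. 1.7].

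The barrier argument does not extend to random $\theta$, because $b_v$ is a minimum of fluctuating opinions. The uniform rule is nevertheless fast, for a different reason.

*Theorem 4:* Let $\tau:=N^3\ln(4N)$. Under (A3), on every trap-free network and from every start, the uniform rule satisfies

$$\mathbb E\|x(t)-x^*\|_\infty\le2e^{-\lfloor t/\tau\rfloor/(2N)}. \tag{11}$$

The proof compares the network with a reversible chain. Let $A$ be supported, with $n:=|A|\ge1$. Then $Z_1\neq\emptyset$, so $n<N$. Consider the order polytope

$$O:=\{y\in[0,1]^A:\ y_v\le y_u\text{ whenever }u\in A\text{ is an upper neighbor of }v\}.$$

Its Gibbs sampler resamples each coordinate at rate 1, uniformly among the values that keep $y\in O$. Polynomial mixing from a warm start is known for such samplers on well-rounded convex bodies [12]. Here a direct comparison gives an explicit spectral gap.

*Lemma 4:* The Gibbs sampler on $O$ has spectral gap at least $N^{-2}$.

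*Proof:* Let $y$ be uniform on $O$. The Dirichlet form is $\mathcal D(g)=\sum_v\mathbb E\operatorname{Var}(g\mid y_{-v})$. The sorted values $z_1\le\dots\le z_n$ are uniform on the ordered simplex. The ranking $\sigma$ of the agents is independent of $z$ and uniform on the linear extensions of the order. The Efron–Stein inequality gives

$$\operatorname{Var}g\le\mathbb E\operatorname{Var}(g\mid\sigma)+\mathbb E\operatorname{Var}(g\mid z). \tag{12}$$

Resampling each $z_k$ at rate 1 on the ordered simplex has spectral gap $1-\cos(\pi/(n+1))\ge2/N^2$ [13]. So the first term in (12) is at most

$$\frac{N^2}2\sum_v\mathbb E\operatorname{Var}(g\mid\sigma,y_{-v})\le\frac{N^2}2\mathcal D(g).$$

The second term vanishes if $n=1$. Otherwise put $Q:=(n^3-n)/6$. Consider the chain on linear extensions that picks position $k$ with probability $k(n-k)/Q$ and then, if allowed, swaps positions $k$ and $k+1$ with probability $1/2$. It has a coupling that contracts a metric by the factor $1-1/Q$ [14], so its gap is at least $1/Q$ [15, Thm. 13.1]. The second term is therefore at most $(N^2/4)\sum_{k<n}V_k$. Here $V_k$ is the expected variance of $g$ given $z$ and the agents at all ranks other than $k,k+1$.

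Only swappable pairs contribute to $V_k$. Conditioning only on the agents and values at the other ranks can only increase that contribution. The two remaining coordinates are then independent and uniform on $[z_{k-1},z_{k+2}]$, where $z_0=0$ and $z_{n+1}=1$. Let $J_{v,k}$ be the event that $v$ has rank $k$ or $k+1$. Efron–Stein on this square gives

$$V_k\le\sum_v\mathbb E\big[\mathbb I(J_{v,k})\operatorname{Var}(g\mid y_{-v},J_{v,k})\big].$$

For fixed $v$, the events $J_{v,k}$ with $k$ of one parity are disjoint. By the law of total variance, $\sum_kV_k\le2\mathcal D(g)$. Substituting in (12) yields $\operatorname{Var}g\le N^2\mathcal D(g)$. ∎

*Proof of Theorem 4:* Take $A$ from Lemma 3(i), and assume it is nonempty. Put $s:=\min_Ax(0)$ and $\eta:=1/(4N)$. Start the Gibbs sampler $y$ from the uniform law on $\eta O$, using the same clocks and the same draws $\theta$ as $x$. Set $y=1$ on $Z_1$. We claim that at all times

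$$x_v\ge s+(1-s)(y_v-\eta),\qquad v\in A\cup Z_1. \tag{13}$$

This holds initially. The sampler's interval at $v$ runs from the largest $y$-value of a lower neighbor, or 0 if there is none, to $\mu_v(y)$. By (9), inequality (13) holds between the corresponding endpoints of the two intervals. It therefore survives each update.

The initial density of $y$ relative to the uniform law on $O$ is at most $\eta^{-n}$. By Lemma 4, its total variation distance from that law at time $\tau$ is at most $\eta^{-n/2}e^{-\tau/N^2}\le\eta$. Under the uniform law, $\mathbb E\min_Ay=1/(n+1)\ge1/N$. Hence (13) gives

$$\mathbb E\min_Ax(\tau)\ge s+(1-s)\Big(\frac1N-2\eta\Big)=s+\frac{1-s}{2N}.$$

Iterate using the Markov property, and recall that $\min_Ax$ never decreases. Adding the reflected estimate gives (11). ∎

## V. Slow Heuristics

The midpoint rule has variance 0 and the uniform rule has variance $1/12$. One might expect the rules in between to be fast as well. The next theorem shows otherwise.

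*Theorem 5:* Let $\nu$ be a rule other than the midpoint rule, and suppose that

(a) $\nu$ has an atom at 0 or at 1, or

(b) the support of $\nu$ does not contain both 0 and 1.

Put $M:=N$ in case (a) and $M:=\sqrt N$ in case (b). Then there are a constant $c=c(\nu)>0$ and arbitrarily large trap-free networks, each with a start in which all compliant agents agree, for which the following holds under (A3). With probability at least $1-e^{-cM}$,

$$f(x(t))-p^*\ge\tfrac12\quad\text{and}\quad\|x(t)-x^*\|_\infty\ge\tfrac12\qquad\text{for all }t\le e^{cM}. \tag{14}$$

Case (a) is an elementary entropic barrier. Case (b) is subtler, because a symmetric perturbation must be converted into a drift that points the same way in many successive layers.

*Proof:* Both constructions start from an acyclic directed graph on the compliant agents. Each arc joins an agent to one *above* it, and a single agent $z$ has nobody below it. Regard $Z_1$ as above everyone and $Z_0$ as below everyone. Add edges to stubborn agents so that each compliant $v\ne z$ has equally many neighbors above and below, while $z$ has one more above than below.

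Listed from the top down, the compliant agents form a supported set. By Lemma 3(ii), the network is trap-free and $x^*=1$ on them. We start them all at 0.

Call $x$ *ordered* if opinions increase weakly upward along every edge. In an ordered configuration, the interval of $v\ne z$ runs from its highest neighbor below to its lowest neighbor above. The only best response of $z$ is the opinion of its lowest neighbor above. So the trajectory stays ordered. On ordered configurations, all compliant opinions except $x_z$ cancel in (1), leaving

$$f(x)-p^*=1-x_z. \tag{15}$$

It therefore suffices to keep $x_z\le1/2$.

*Case (a).* By reflection, assume the atom is at 0. Place $W$ agents directly above $z$, so that $N=2W+1$ after adding the stubborn agents. Call one of the $W$ agents *good* if it has not yet acted or its latest draw was $\theta=0$. While $x_z=0$, good agents have opinion 0. So $x_z$ stays at 0 until no agent is good.

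At any fixed time, these agents are good independently, each with probability at least $\pi_0:=\nu(\{0\})$. The last good agent can be lost only at an activation when the other $W-1$ are not good. The expected number of such activations by time $T$ is at most $WT(1-\pi_0)^{W-1}$. Taking $T=e^{cN}$ with $c$ small proves (14).

*Case (b).* By reflection, assume that the least and greatest points of the support sum to at most 1. The greatest is then below 1, and the least is below $1/2$. So we can choose $r\in(0,1/2)$ such that $\theta\le1-r$ almost surely and $\nu([0,p])>0$ for every $p>r$.

Take $W$ layers of $W$ agents each. Join $z$ upward to all of layer 1, and each agent of layer $k$ upward to all of layer $k+1$. Give each agent $v$ of layer $k$ a private *companion* $v'$. Join $v$ upward to $v'$, and $v'$ upward to all of layer $k+2$. Edges to nonexistent layers are omitted. Balancing requires $O(W)$ stubborn agents, so $N=2W^2+O(W)$.

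Assign level 0 to $z$, level $k$ to layer $k$, and level $k+1$ to the companions of layer $k$. An agent at level $k\ge1$ has all its compliant neighbors below at level $k-1$. It is joined upward to all of layer $k+1$, if that layer exists.

For $\lambda>1$ and a real $w$, put $L_k:=\lambda^{k-W-1}$ and $H_k:=\lambda^wL_k$. We claim that $\lambda$, $w$, and $p\in(r,1)$ can be chosen independently of $W$ so that, with $q:=1-p$,

$$rH_{k-1}+(1-r)L_{k+1}\le H_k, \tag{16}$$

$$qH_{k-1}+p\big[q(qH_{k-1}+pL_{k+1})+pL_{k+2}\big]\le L_k. \tag{17}$$

After division by $L_k$, these conditions are independent of $k$ and $W$, and they are equalities at $\lambda=1$. Differentiating at $\lambda=1$ shows that they hold for $\lambda$ slightly above 1, provided

$$(1-r)w>1-2r,\qquad q(w-1)+p\big[q(q(w-1)+p)+2p\big]<0. \tag{18}$$

At $p=r$ and $w=(1-2r)/(1-r)$, the first relation is an equality and the second expression equals $-r(1-2r)<0$. Raising $p$ and $w$ slightly gives (18), which proves the claim.

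Call a layer agent $v$ *good* in either of two situations:

- $v$ has not yet acted;
- the last three activations within $\{v,v'\}$ were $v,v',v$, each with $\theta\le p$.

Let $s(t)$ be $L_1$ times the number of activations of $z$ by time $t$. Until some layer has no good agent, we claim that

$$x_z\le s,\qquad x_u\le H_k+s\ \text{ for all }u\text{ at level }k,\qquad x_v\le L_k+s\ \text{ for all good }v\text{ in layer }k. \tag{19}$$

We argue by induction over activations, noting that $s$ never decreases. When $z$ acts, its new opinion is at most that of a good agent in layer 1. This is at most $L_1+s$, the new value of $s$.

When an agent at level $k\ge1$ acts, its interval $[a,b]$ satisfies $a\le H_{k-1}+s$ and $b\le L_{k+1}+s$. The bound on $b$ comes from a good agent in layer $k+1$, or from $L_{k+1}\ge1$ if there is no such layer. Since $a\le b$ and $\theta\le1-r$, inequality (16) gives the second bound in (19).

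For the third bound, a good agent that has not acted is at 0. Otherwise, its three qualifying activations give in turn

$$x_v\le qH_{k-1}+pL_{k+1}+s,$$

$$x_{v'}\le q(qH_{k-1}+pL_{k+1})+pL_{k+2}+s,$$

$$x_v\le q(H_{k-1}+s)+p\,x_{v'}\le L_k+s.$$

The middle step uses that $v$ is the only compliant neighbor below $v'$. The last step uses (17). This establishes (19).

Whether $v$ is good depends only on the clocks and draws of $\{v,v'\}$, so these events are independent across pairs. At any fixed time their probability is at least

$$\pi_0:=\min\Big\{e^{-1},\ \mathrm P(\text{Poisson}(2)\ge3)\,\big(\nu([0,p])/2\big)^3\Big\}>0,$$

where the two terms cover $t\le1$ and $t\ge1$. As in case (a), some layer loses all its good agents by time $T$ with probability at most $2W^2T(1-\pi_0)^{W-1}$. Markov's inequality gives $\mathrm P(s(T)>1/2)\le2T\lambda^{-W}$. Taking $T=e^{c\sqrt N}$ with $c$ small, (15) and (19) yield (14). ∎

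Call a rule *efficient* if, under (A3), its expected time to come within $\epsilon$ of $x^*$ is bounded by a polynomial in $N$ and $\ln(2/\epsilon)$, over all trap-free networks and all starts. Theorems 3–5 classify two natural families completely.

*Corollary 2:* The rule with $\theta$ uniform on $[\frac12-\alpha,\frac12+\alpha]$, where $0\le\alpha\le\frac12$, is efficient if and only if $\alpha=0$ or $\alpha=\frac12$. Among rules with finite support, only the midpoint rule is efficient.

*Remark 2:* For strongly convex costs, the near-optimality bound of [1] depends on a heuristic only through its mean squared error. Here that quantity does not determine efficiency. The heuristic rational rule $\theta=\frac12\pm\frac1{\sqrt{12}}$ has the same mean and variance as the uniform rule, but it is not efficient.

## VI. Conclusion

Randomized tie-breaking cannot improve any configuration at which the midpoint rule comes to rest. It can, however, change the speed of convergence drastically. On trap-free networks under random activation, the midpoint and uniform rules converge in polynomial time, while the coin flip and arbitrarily small jitter do not in the worst case.

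Two questions remain open. First, for networks that are not trap-free, the polynomial rate of Theorem 2 is proved only for cyclic activation. For random activation on those networks we proved convergence without a rate. Second, Theorem 5 leaves out laws whose support contains both endpoints with no atom at either, such as the beta laws. We conjecture that the midpoint and uniform rules are the only efficient ones.
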